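# A Near-Optimal Trade-Off between Sampling and Scoring in Quantum Search Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum search decoder of Bausch, Subramanian and Piddock looks for the best output of a language model by calling a sampler and a scoring function equally often. We determine how far the two counts can be lowered when both are black boxes. The sampler may leave arbitrary data in its workspace, does not report probabilities, and is supported on at most half of all strings.

For every output distribution, and every price $c\le1$ of a sampler call relative to a score call, we give a formula for the optimal expected cost. The lower bound loses a constant factor. The algorithm, which need not know the distribution, loses a polylogarithmic factor. At equal prices the original decoder, run alongside Grover search, is optimal. When scoring is dearer it can be beaten, but in general the two counts cannot be minimised together. For independent power-law tokens we obtain the exact trade-off between their exponents.

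## 1 Background and Context

Decoding often involves two models: a cheap one proposes hypotheses, and an expensive one scores them. Bausch, Subramanian and Piddock [BSP19] formalise this as **Highest Score Parse**. A sampler produces strings with probabilities $p_1\ge p_2\ge\cdots$, and these also serve as advice: the $r$-th string has the highest score with probability $p_r$. Their decoder uses generalised maximum finding [AGGW17] and makes $O(\sum_r\sqrt{p_r})$ calls to each oracle in expectation. For $n$ tokens drawn from a power law with exponent $k$ over $R$ symbols, this is their bound $R^{nf(R,k)}$.

The problem descends from Montanaro's search with advice [Mon09]. When the distribution is known, he shows that $\Theta(\sum_rp_r\sqrt r)$ score calls are necessary and sufficient. For product distributions this is governed by the Rényi entropy of order $2/3$ [Ari96, GMN25]. When the distribution is available only through a quantum sampler, he gives an algorithm that charges both oracles equally, without a matching lower bound.

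Classically, not knowing the distribution costs few extra score calls. A decoder that samples repeatedly and caches its scores evaluates
$$1+\sum_{i<r}\frac{2p_ip_r}{p_i+p_r}\le2\sum_rrp_r$$
strings in expectation, at most twice the optimum. Amplitude amplification has no such cache, and keeps spending its score calls on the likeliest strings. We ask how many sampler calls it takes to avoid this waste.

Kimmel, Lin and Lin [KLL15] introduced search with two differently priced oracles, the cheaper one testing membership in a set that contains the target. Guo et al. [GHW+26] use a quantum sampler to produce outcomes below a probability threshold. We know of no earlier tight trade-off between sampler calls and score calls.

Our algorithm holds a random subset of strings in superposition and views it in two bases. This representation is Zhandry's compressed oracle [Zha19], in the biased form used by Hamoudi and Magniez [HM23]. We combine it with oblivious amplitude amplification [MW05, BCC+14]. The lower bound is an adversary argument [Amb02]. Its pairing of inputs was suggested by the surjectivity bound of Beame and Machmouchi [BM12]. It also tracks what the algorithm knows by projections on the input space, as in [Zha19, Bel26], in order to control index erasure [AMRR11].

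## 2 Main Results

We identify strings with elements of $[M]$. A *profile* is a probability vector $p_1\ge\dots\ge p_N>0$, and **we assume $M\ge2N$ throughout**. A *sampler* with this profile is any unitary with
$$U_\mu|0\rangle=|\mu\rangle=\sum_{i=1}^N\sqrt{p_i}\,|y_i\rangle|h_i\rangle. \tag{1}$$
The strings $y_i\in[M]$ are distinct and unknown. The $|h_i\rangle$ are arbitrary unit vectors in a finite-dimensional workspace. We write $\mu(x)$ and $\mu(W)$ for the probability of a string and of a set. A sampler call is a controlled use of $U_\mu$ or its inverse.

The sampler of [BSP19] also writes $p_i$ into a register, although their decoder for this problem does not need it. Such a register is generally unavailable when many derivations yield the same string. Corollary 4 covers samplers that have it.

> **Highest Score Parse (black-box form)**
>
> **Input:** A sampler $U_\mu$, and an oracle for a function $F$ on $[M]$ whose values are integers of $O(\log M)$ bits.
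>
> **Promise:** $F$ is random with a unique maximiser $\tau$, and $\Pr(\tau=y_r)=p_r$.
>
> **Question:** Find $\tau$.

A score call costs $1$ and a sampler call costs $c\in(0,1]$. As in [BSP19], we count the cost until the maximiser is first found. Formally, the decoder announces candidates, pays one score call for each, and is charged until it announces $\tau$. Let $\mathrm{OPT}$ be the least expected cost that a decoder knowing the profile can guarantee over all such inputs.

Define
$$\gamma_r=\min_{0\le j\le r}\Bigg\{\Big(\sum_{j<i\le r}\frac{p_i}{p_r}\Big)^{1/2}+c\,\Big(\sum_{i\le j}\frac1{p_ip_r}\Big)^{1/4}\Bigg\},$$
$$\Phi=\sum_rp_r\min\Big\{\sqrt M,\ \sqrt r+\frac c{\sqrt{p_r}}+\gamma_r\Big\}.$$

**Theorem 1.** *For every profile, every $M\ge2N$ and every $c\in(0,1]$,*
$$\Omega(\Phi)\le\mathrm{OPT}\le O\big(\Phi\,\log^{O(1)}(M/c)\big).$$
*The upper bound is attained by a decoder that does not know the profile.*

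The terms $\sqrt r$ and $c/\sqrt{p_r}$ are the separate costs of scoring and of sampling. The term $\gamma_r$ is the cost of repeated hypotheses. Theorem 1 follows from two results about fixed budgets.

**Theorem 2.** *Let $T\ge2$ be an integer, $S\ge T$ and $p>0$, and suppose that*
$$\text{(i) }S^2p\ge1,\qquad\text{(ii) }\sum_i\min\Big\{1,\frac{p_i}p\Big\}\le T^2,\qquad\text{(iii) }\sum_i\min\Big\{\frac{p_i}{T^2},\frac1{S^4p_i}\Big\}\le p.$$
*Let $X\subseteq[M]$ contain a string of probability at least $p$, and let membership in $X$ be decided by a score call. Given $S,T,p$, Algorithm 1 finds an element of $X$ with probability at least $1/32$. It makes $O(S\log^2S)$ sampler calls and $O(T)$ score calls.*

**Theorem 3.** *Let $1\le T\le S$ and $T\le\sqrt M/13$. Suppose that an algorithm makes at most $S$ sampler calls and $T$ score calls. Suppose also that, for every sampler with the given profile, it finds $y_r$ with probability at least $9/10$ when $F$ is the indicator of $y_r$. Then*
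$$S^2p_r=\Omega(1)\qquad\text{and}\qquad\sum_{i\le r}\min\Big\{\frac{p_i}{T^2},\frac1{S^4p_i}\Big\}=O(p_r).$$

For example, take $J$ strings of probability about $1/J$ and a target of probability $p\in[J^{-2},J^{-1}]$, with $M$ large. With $o(J^{1/2}p^{-1/4})$ sampler calls, one needs $\Omega(p^{-1/2})$ score calls, as many as plain amplitude amplification makes. With $\tilde O(J^{1/2}p^{-1/4})$ sampler calls, $O(\sqrt J)$ score calls suffice.

**Corollary 4.**

*(a) For $c=1$, $\mathrm{OPT}=\Theta\big(\sum_rp_r\min\{\sqrt M,p_r^{-1/2}\}\big)$. This remains true for samplers that have no workspace, or that report $p_i$.*

*(b) For samplers that report $p_i$ in a register, Theorem 1 holds with $\gamma_r$ deleted from $\Phi$.*

Thus, when $M\ge2/p_N$, no black-box decoder improves the total count $R^{nf(R,k)}$ of [BSP19] by more than a constant factor.

**Corollary 5.** *Fix $k>1$, let $p_i\propto i^{-k}$, and let $2\le T\le\min\{S,\sqrt M/13\}$. To find a marked string that is promised to have rank at most $r\le N$, the conditions*
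$$S\gtrsim r^{k/2},\qquad T\gtrsim r^{1/2},\qquad S^{2k-2}\,T^{k+1}\gtrsim r^{k^2}$$
*on the numbers of sampler and score calls are necessary. They are also sufficient, up to a factor $\log^2S$ in sampler calls. The constants depend only on $k$.*

Finally, let the profile be that of $n$ independent tokens with law $q_i=i^{-k}/H_R(k)$, where $H_R(k)=\sum_{i\le R}i^{-k}$. Put $\Lambda(u)=\log_R\sum_iq_i^u$, so that $f(R,k)=\Lambda(1/2)$, and
$$g(\lambda)=\begin{cases}\Lambda\big(\frac{2+\lambda}4\big)+\frac{2-\lambda}4\,\Lambda\big(\frac{2-3\lambda}{2-\lambda}\big),&0\le\lambda\le6-4\sqrt2,\\[4pt]\frac{6-\lambda}4\,\Lambda\big(\frac{4-2\lambda}{6-\lambda}\big),&6-4\sqrt2\le\lambda\le1.\end{cases}$$

**Corollary 6.** *Fix $R\ge2$, $k>0$ and $s\ge t$, and let $2/p_N\le M\le R^{O(n)}$. There is a black-box decoder making at most $R^{ns+o(n)}$ sampler calls and $R^{nt+o(n)}$ score calls in expectation if and only if*
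$$s\ge f(R,k),\qquad t\ge\tfrac32\Lambda(\tfrac23),\qquad\lambda s+(1-\lambda)t\ge g(\lambda)\ \text{ for some }\lambda\in[0,1].$$

## 3 Quantum Search Decoding on a Subsample

One way to avoid rescoring likely strings is to list them and exclude them from the sampler. It is cheaper to do this only inside a random set $W$ of density $\rho$. The target then lies in $W$ with probability only $\rho$. We therefore keep $W$ in superposition, so that amplitude amplification can move the target into it.

### 3.1 The Decoder

The *table* has one qubit for each string, initially in the state $|\pi\rangle$, where
$$|\pi\rangle=\sqrt{1-\rho}\,|0\rangle+\sqrt\rho\,|1\rangle,\qquad|\pi^\perp\rangle=\sqrt\rho\,|0\rangle-\sqrt{1-\rho}\,|1\rangle.$$
In the computational basis, $W$ denotes the set of qubits equal to $|1\rangle$. In the basis $\{|\pi\rangle,|\pi^\perp\rangle\}$, $D$ denotes the set of qubits equal to $|\pi^\perp\rangle$. Functions of $W$ or of $D$ are regarded as observables on the table.

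Let $L$ be a classical list of strings and $\diamond$ a dummy string outside $[M]$. Define the isometries
$$A_m|W\rangle=|W\rangle\otimes\frac{\sqrt m\,|\diamond\rangle+\sum_{y_i\in W\setminus L}\sqrt{p_i}\,|y_i\rangle|h_i\rangle}{\sqrt{m+\mu(W\setminus L)}},$$
$$A'|D\rangle=|D\rangle\otimes\frac{|\diamond\rangle+\sum_{x\in D\cup L}|x\rangle}{\sqrt{1+|D\cup L|}}.$$
Let $\Pi_X$ project the string register onto $X$.

> **Algorithm 1.** Subsampled search with parameters $S,T,p$.
>
> 1. Replace $S$ by $\min\{S,\sqrt{T/p}\}$. Set $\rho=1/(S^2p)$ and $L=\emptyset$, and prepare the table.
> 2. Let $\ell_0$ be the first of $T,2T,4T,\dots$ that is at least $S$. Run the stages $\ell=\ell_0,\ell_0/2,\dots,T$. In stage $\ell$, repeatedly *draw*: apply $A_{\ell^2/S^2}$, measure the string, and add it to $L$ unless it is $\diamond$. The stage ends at the $\ell$-th occurrence of $\diamond$.
> 3. With a fresh flag qubit, apply $B=(|0\rangle A_{T^2/S^2}+|1\rangle A')/\sqrt2$.
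> 4. With probability $1/2$ set $j=0$; otherwise choose $j$ uniformly from $\{0,\dots,10T-1\}$. Apply $(2BB^\dagger-I)(I-2\Pi_X)$ exactly $j$ times.
> 5. Measure the string, and return it if it lies in $X$.

Step 1 preserves the hypotheses of Theorem 2. Indeed, for $S^2p=T$, condition (iii) reads $\sum_i\min\{p_i,p^2/p_i\}\le pT^2$, which follows from (ii). In the rest of this section $S$ denotes the reduced value and $S_0$ the original one. Thus $1\le S^2p\le T$.

### 3.2 Listing the Likely Strings

**Lemma 7.** *Stage $\ell$ makes at most $17\ell$ draws in expectation. After step 2, averaged over its outcomes,*
$$\mathbb E\,\mu(W\setminus L)\le4T^2/S^2,\qquad\mathbb E|L|\le2\rho T^2,\qquad\mathbb E|D|\le4\rho T^2.$$

*Proof.* Step 2 is diagonal in $W$. For all but the last claim we may therefore treat $W$ as a classical random set of density $\rho$.

Give each $x\in W$ an independent exponential clock of rate $\mu(x)$. During stage $\ell$, let $\diamond$ ring as a Poisson process of rate $\ell^2/S^2$. By memorylessness, the order of the rings has the same law as the sequence of draws.

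The stage durations $\Delta_\ell$ are Gamma variables, independent of each other, of $W$ and of the strings' clocks. We have $\mathbb E\Delta_\ell=S^2/\ell$. Since $\ell\ge2$, Bernoulli's inequality gives
$$\mathbb E\,e^{-u\Delta_\ell}=\Big(1+\frac{uS^2}{\ell^2}\Big)^{-\ell}\le\Big(1+\frac{uS^2}{2\ell}\Big)^{-2}.$$
By (iii) and $\ell\ge T$, at the end of stage $\ell$ we have
$$\mathbb E\,\mu(W\setminus L)\le\rho\sum_i\min\Big\{p_i,\frac{4\ell^2}{S^4p_i}\Big\}\le4\rho\ell^2p=\frac{4\ell^2}{S^2}. \tag{2}$$

The expected number of strings listed in a stage is at most its expected duration times the expected value of $\mu(W\setminus L)$ at its start. For the first stage this is at most $S^2/\ell_0\le\ell_0$. For later stages it is at most $16\ell$, by (2) applied to stage $2\ell$. Adding the $\ell$ dummies proves the first claim, and (2) with $\ell=T$ proves the second.

The total duration has mean at most $2S^2/T\le2/p$. Hence (ii) gives
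$$\mathbb E|L|\le\rho\sum_i\min\{1,2p_i/p\}\le2\rho T^2.$$

For the last claim, let $P(z\mid W)$ be the probability of the sequence of draws $z$. Observing $z$ multiplies $|W\rangle$ by $\sqrt{P(z\mid W)}$, and the workspace left behind depends only on $z$. So, with $W$ a random subset of $[M]\setminus\{x\}$ of density $\rho$,
$$\Pr(x\in D)=\rho(1-\rho)\;\mathbb E_W\sum_z\Big(\sqrt{P(z\mid W)}-\sqrt{P(z\mid W\cup\{x\})}\Big)^2.$$
The sum is at most twice the total variation distance between the two laws. If both use the same clocks, their draws agree unless $x$ is drawn. Thus
$$\Pr(x\in D)\le2\rho\Pr(x\in L\mid x\in W)=2\Pr(x\in L).$$
Summing over $x$ gives $\mathbb E|D|\le2\,\mathbb E|L|$. ∎

### 3.3 Query Bound

The isometry $A_m$ can miss the target if its qubit is $|0\rangle$, and $A'$ can miss it if its qubit is $|\pi\rangle$. The qubit cannot be in both states. The next lemma makes this quantitative.

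**Lemma 8.** *The operator $Q=B^\dagger\Pi_XB$ is invertible, and after step 2, $\mathbb E\langle Q^{-1}\rangle\le25T^2$.*

*Proof.* Fix $x\in X$ with $\mu(x)\ge p$, and put $m=T^2/S^2=\rho T^2p$. Then
$$2Q=\frac{\mu(X\cap W\setminus L)}{m+\mu(W\setminus L)}+\frac{|X\cap(D\cup L)|}{1+|D\cup L|}.$$
On the qubits other than $x$, define
$$G_1=1+\frac{m+\mu(W\setminus(L\cup\{x\}))}p,\qquad G_2=2+|L|+|D\setminus\{x\}|.$$
If $x\in L$, then $2Q\ge I\otimes G_2^{-1}$. Otherwise,
$$2Q\ \ge\ |1\rangle\langle1|\otimes G_1^{-1}+|\pi^\perp\rangle\langle\pi^\perp|\otimes G_2^{-1}\ =\ \rho\,\big(|\pi\rangle\langle\pi|\otimes G_1+|0\rangle\langle0|\otimes G_2\big)^{-1}.$$
To check the equality, multiply out. The cross terms vanish, and $|1\rangle\langle\pi|+|\pi^\perp\rangle\langle0|=\sqrt\rho\,I$.

Inversion reverses the operator order, so in both cases $Q^{-1}\le\frac2\rho\,I\otimes(G_1+G_2)$. By Lemma 7,
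$$\mathbb E\langle G_1+G_2\rangle\le3+11\rho T^2.$$
The claim follows because $\rho T^2\ge T\ge2$. ∎

*Proof of Theorem 2.* First assume that the isometries are exact.

If $Q\chi=\sin^2\!\vartheta\,\chi$, the iterate in step 4 is a Grover rotation on the span of $\Pi_XB\chi$ and $(I-\Pi_X)B\chi$. Orthogonal eigenvectors give orthogonal spans. The success probability is therefore the average of $\sin^2((2j+1)\vartheta)$ over $j$ and over the spectral measure of $Q$.

By [BBHT98, Lemma 2], the average over $0\le j<J$ is at least $1/4$ whenever $J\ge1/\sin2\vartheta$. For $\vartheta>\pi/4$ we use the choice $j=0$ instead. So every eigenvalue of at least $1/(100T^2)$ gives success probability at least $1/8$. By Lemma 8 and Markov's inequality, these eigenvalues have probability at least $3/4$.

Charge $1+S/\ell$ for a draw in stage $\ell$. By Lemma 7, the expected total charge is at most $17\sum_\ell(\ell+S)=O(S_0\log S_0)$. We abort if the charge would exceed four times this bound, which happens with probability at most $1/4$. The success probability is still at least $1/16$.

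It remains to implement the isometries, of which $A'$ needs no oracle. Fixed-point amplitude amplification [GSLW19, Theorem 27] takes a state whose good component has norm greater than a known $a$. With $O(a^{-1}\log(1/\delta))$ calls, it prepares the normalised good component to within $\delta$ in norm, with the correct phase.

Apply this, controlled on $W$, to $(\sqrt m\,|\diamond\rangle+|\mu\rangle)/\sqrt{1+m}$, with $\diamond$ and $W\setminus L$ declared good. This implements $A_m$ to operator-norm error $\delta$ with $O((1+m^{-1/2})\log(1/\delta))$ sampler calls. Conjugating the reflection about zero ancillas by the resulting circuit for $B$ gives $2BB^\dagger-I$ to error $O(\delta)$.

Taking $\delta$ to be a sufficiently small inverse polynomial in $S_0$ changes the success probability by at most $1/32$. Step 2 then makes $O(S_0\log^2S_0)$ sampler calls. Steps 3–5 make $O((T+S)\log S_0)$ sampler calls and $O(T)$ score calls. ∎

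## 4 Highest Score Parse: Query Lower Bound

### 4.1 A Random Sampler

Choose $y_1,\dots,y_N$ uniformly among sequences of distinct strings. Choose the $h_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Here $d\ge C_0S^4$ for a large absolute constant $C_0$. Write $\omega=(y,h)$, take $|0\rangle$ orthogonal to all outputs, and let
$$U_\mu=I-(|0\rangle-|\mu\rangle)(\langle0|-\langle\mu|).$$
This is a sampler, and it is its own inverse. We prove Theorem 3 assuming only that the success probability is at least $9/10$ on average over $\omega$.

Defer all measurements. The order of the calls may be adaptive, so we arrange the algorithm into at most $S+T\le2S$ rounds. Each round has a controlled sampler call and a controlled score call. We may assume that both oracles and the output use the same string register.

Regard the algorithm's state as a vector-valued function of $\omega$, with inner product $\mathbb E_\omega\langle\psi(\omega),\phi(\omega)\rangle$. Let $\Pi_i$ project the string register onto $|y_i\rangle$, so that $\sum_i\Pi_i\le I$.

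Let $C_i$ be the isometry that appends $|y_i\rangle|h_i\rangle$ with the sampler's control switched on. Let $C_*$ do the same with $|0\rangle$. The controlled sampler is then
$$U=I-VV^\dagger,\qquad V=C_*-\sum_i\sqrt{p_i}\,C_i,\qquad V^\dagger V=2I.$$
For any operator $K$ acting only on functions of $\omega$,
$$[K,U]=-[K,V]V^\dagger-V[K,V^\dagger]. \tag{3}$$

We compare a run with $F\equiv0$ to a run in which $F$ is the indicator of $y_r$. Let $\psi_t$ and $\phi_t$ be their respective states just before the sampler call of round $t$.

**Lemma 9.** *If $K$ is a contraction on functions of $\omega$ that fixes constants, then*
$$\tfrac23\le3T\,\|K\Pi_r\|+\sum_t\big|\langle U\psi_t,[K,U]\phi_t\rangle\big|.$$

*Proof.* Follow $\langle\psi,K\phi\rangle$ through the two runs. It starts at $1$ and is unchanged by gates that do not depend on the input. The sampler call of round $t$ changes it by $\langle U\psi_t,[K,U]\phi_t\rangle$.

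A score call fixes $\psi$ and applies $I-2P\Pi_r$ to $\phi$. Here $P$ projects onto the call being made with the answer qubit in the state $|-\rangle$. The change is therefore at most $2\|K\Pi_r\|\,\|P\psi\|\,\|P\phi\|$. In either run the squared norms under $P$ sum to at most $T$. By Cauchy–Schwarz, these changes total at most $2T\|K\Pi_r\|$.

At the end $\|(I-\Pi_r)\phi\|\le1/\sqrt{10}<1/3$, so the quantity has modulus at most $\|K\Pi_r\|+1/3$. ∎

Let $\mathsf Y_i$ average over $y_i$, and $\mathsf E_i$ over $h_i$, in each case conditionally on all other coordinates of $\omega$. These are commuting orthogonal projectors. Given the other strings, $y_i$ is uniform on at least $M/2$ values, so
$$\|\Pi_i\mathsf Y_i\|\le\sqrt{2/M}. \tag{4}$$

Take $K=\mathsf Y_r$. It commutes with every term of $V$ except $\sqrt{p_r}\,C_r$, so (3) gives $\|[K,U]\|\le4\sqrt{2p_r}$. Since $3T\sqrt{2/M}<1/3$, Lemma 9 yields
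$$S\sqrt{p_r}\ge1/34. \tag{5}$$
This is the first claim of Theorem 3. The same proof works if the $h_i$ are absent, or if $C_i$ also appends $|p_i\rangle$.

### 4.2 Hiding the Target among Likelier Strings

For the second claim, we pair each input with one in which the target has exchanged its probability with a likelier string.

Fix $i<r$ and put $\kappa_i=\sqrt{p_r/p_i}$. Let $\Sigma_i$ be the unitary that exchanges $(y_i,h_i)$ with $(y_r,h_r)$. For $l\in\{i,r\}$, let $\mathcal N_l$ be the noise operator on $h_l$ with correlation $\kappa_i$. It averages over independent sign flips, each of probability $(1-\kappa_i)/2$. It multiplies a Fourier character of degree $a$ by $\kappa_i^a$, so $\|\mathcal N_l(I-\mathsf E_l)\|\le\kappa_i$. Define
$$\mathsf Z_i=\mathsf E_i(I-\mathsf Y_i),\qquad K_i=(\mathcal N_i-\mathsf Z_i)\,\mathcal N_r\,\Sigma_i.$$
Since
$$\mathcal N_i-\mathsf Z_i=\mathcal N_i(I-\mathsf E_i)+\mathsf E_i\mathsf Y_i, \tag{6}$$
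the operator $K_i$ is a contraction that fixes constants.

The projector $\mathsf Z_i$ selects the part of the state that knows $y_i$ but has erased $h_i$. Algorithm 1 uses such states, so they have to be accounted for. Part (b) below shows that they accumulate slowly.

**Lemma 10.** *For unit vectors $\psi,\phi$ and $i<r$:*

*(a)* $\ \|\Pi_rK_i^\dagger\psi\|\le\kappa_i\|\Pi_i\psi\|+\sqrt{2/M}$.

*(b)* $\ \|\mathsf Z_iU\psi\|\le\|\mathsf Z_i\psi\|+\sqrt{2p_i}\,\|\Pi_i\psi\|+O(d^{-1/2})$.

*(c)* $\ |\langle U\psi,[K_i,U]\phi\rangle|\le3\sqrt{p_i}\,\big(\|\Pi_iU\psi\|+\|\Pi_i\psi\|+\|\Pi_i\phi\|\big)+\sqrt{2p_r}\,\|\mathsf Z_i\psi\|+O(d^{-1/2})$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* The term $i=r$ of the sum is at most $p_r$. So assume $r>1$, and put
$$e_i=\frac1{p_r}\min\Big\{\frac{p_i}{T^2},\frac1{S^4p_i}\Big\},\qquad E=\sum_{i<r}e_i,\qquad w_i=\frac{e_i}E.$$
We must show that $E=O(1)$. Take $K=\sum_{i<r}w_iK_i$, and let
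$$\alpha=\Big(\sum_iw_i^2\kappa_i^2\Big)^{1/2},\qquad\sigma=\Big(\sum_iw_i^2p_i\Big)^{1/2}.$$
Both $T^2\alpha^2$ and $S^4p_r\sigma^2$ are at most $\sum_iw_i^2/e_i=1/E$.

We now average Lemma 10 over $i$, using Cauchy–Schwarz and $\sum_i\Pi_i\le I$. Part (a) gives
$$\|K\Pi_r\|\le\alpha+\sqrt{2/M}.$$
In the run with $F\equiv0$, the norm $\|\mathsf Z_i\psi\|$ starts at zero and changes only at sampler calls. Part (b) therefore gives
$$\sum_iw_i\|\mathsf Z_i\psi_t\|=O(S\sigma+Sd^{-1/2})$$
in every round. Part (c) and (5) then give
$$|\langle U\psi_t,[K,U]\phi_t\rangle|=O\big(\sigma+S\sqrt{p_r}\,\sigma+Sd^{-1/2}\big)=O\big(S\sqrt{p_r}\,\sigma+Sd^{-1/2}\big).$$
By Lemma 9,
$$\tfrac13\le O\big(T\alpha+S^2\sqrt{p_r}\,\sigma+S^2d^{-1/2}\big)=O\big(E^{-1/2}+C_0^{-1/2}\big).$$
For $C_0$ large enough this forces $E=O(1)$. ∎

## 5 Highest Score Parse: Expected Cost

*Proof of Theorem 1, lower bound.* Use the random sampler of Section 4.1 with $d\ge C_0M^2/c^4$, and let $F$ be the indicator of $\tau$. Let $b_r\ge1$ be a decoder's expected cost given $\tau=y_r$, averaged over $\omega$. We may assume that it is finite.

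Stop the decoder before its cost exceeds $T=10b_r$. It then makes at most $T$ score calls and $S=T/c$ sampler calls, and it finds $y_r$ with probability at least $9/10$.

Suppose that $T\le\sqrt M/13$. Theorem 3, in the average-case form that we proved, gives $c/\sqrt{p_r}=O(T)$. Let $j$ be the number of $i\le r$ with $p_i\ge T/S^2$. The theorem also gives
$$\sum_{j<i\le r}\frac{p_i}{p_r}=O(T^2),\qquad\sum_{i\le j}\frac1{p_ip_r}=O(S^4),$$
so $\gamma_r=O(T)$. In all cases, therefore,
$$b_r=\Omega\big(\min\{\sqrt M,\ c/\sqrt{p_r}+\gamma_r\}\big).$$

By [Mon09, Proposition 2.4], any zero-error search makes at least $0.206\sum_rp_r\sqrt r-1$ score calls in expectation, even when the distribution is known. This applies for each fixed $\omega$. Together with $b_r\ge1$, the two bounds give $\sum_rp_rb_r=\Omega(\Phi)$. ∎

*Proof of Theorem 1, upper bound.* Suppose that (i)–(iii) hold and $\mu(\tau)\ge p$. Every nonempty set $\{x:F(x)\ge v\}$ contains $\tau$. Binary search over $v$, with $O(\log M)$ repetitions of Algorithm 1 at each step, thus finds $\tau$ with probability at least $9/10$.

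The decoder runs the rounds $T=2,4,8,\dots$ while $T\le\sqrt M$. In each round it sets $S=T/c$, runs this procedure for every power of two $p\in[S^{-2},1]$, and announces the results. A round costs $T\log^{O(1)}(M/c)$. After the last round it runs maximum finding on all of $[M]$, which reaches $\tau$ after $O(\sqrt M)$ score calls in expectation [DH96].

Suppose that $\tau=y_r$. Put $\bar p_r=\sum_{i\ge r}p_i$ and
$$\beta_r=\sqrt r+c/\sqrt{p_r}+\gamma_r+\sqrt{\bar p_r/p_r}.$$
Let $T\ge2\beta_r$ and $p\in(p_r/2,p_r]$. Then $S^2p\ge2$, and the sum in (ii) is at most $r+2\bar p_r/p_r\le T^2$. Splitting the sum in (iii) at the index $j$ that attains $\gamma_r$ bounds it by
$$p_r\Big(\frac{\gamma_r^4}{T^4}+\frac{\gamma_r^2+\bar p_r/p_r}{T^2}\Big)\le\frac{5p_r}{16}<p.$$
So each such round succeeds with probability at least $9/10$. Summing a geometric series bounds the expected cost by $\min\{\sqrt M,\beta_r\}\log^{O(1)}(M/c)$.

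It remains to absorb the last term of $\beta_r$. Cauchy–Schwarz on each block $2^a\le r<2^{a+1}$ gives
$$\sum_r\sqrt{p_r\bar p_r}\le\sum_{a\ge0}2^{a/2}\,\bar p_{2^a}\le4\sum_rp_r\sqrt r\le4\Phi.\qquad∎$$

*Proof of Corollary 4.* The lower bounds use only (5) and Montanaro's bound, which hold for these samplers. The upper bound in (a) is the cost of the decoder of [BSP19], interleaved with maximum finding on $[M]$.

For (b), use the register to accept $y_i$ with probability $\min\{1,p/p_i\}$. Add a dummy of mass $pT^2$, and amplify the accepted part as we did for $A_m$. By (i), this takes $O((S/T)\log S)$ sampler calls. By (ii), every string of probability at least $p$ then has probability at least $1/(2T^2)$. So $O(T)$ rounds of amplitude amplification give the conclusion of Theorem 2 without (iii). The preceding proof then applies without $\gamma_r$. ∎

## 6 Power Law Decoder Input

### 6.1 A Power Law over Strings

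*Proof of Corollary 5.* Take $p=p_r=\Theta(r^{-k})$. The sum in (ii) is $\Theta(r)$. The condition $T=\Omega(\sqrt r)$ is necessary by the lower bound for unstructured search [BBBV97].

Put $j=(S^2/T)^{1/k}\ge1$. Up to constants, the $i$-th term of (iii) is
$$\frac1{TS^2}\min\{(j/i)^k,(i/j)^k\}.$$
The full sum is $O(j/(TS^2))$. If $j\le r$, the sum over $i\le r$ is $\Omega(j/(TS^2))$. The inequality $j/(TS^2)\lesssim r^{-k}$ rearranges to the third condition of the corollary. Theorem 2 now gives sufficiency. Theorem 3 gives the necessity of the first condition, and of the third when $j\le r$.

If $j>r$, then $S^2>Tr^k$, and hence $S^{2k-2}T^{k+1}>r^{k^2-k}T^{2k}=\Omega(r^{k^2})$. ∎

For $k=3$ the trade-off is $ST\approx r^{9/4}$. Plain amplitude amplification makes about $r^{3/2}$ calls to each oracle. With the same sampler budget, up to logarithms, about $r^{3/4}$ score calls are necessary and sufficient. Reaching $r^{1/2}$ score calls takes about $r^{7/4}$ sampler calls.

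### 6.2 A Power Law over Tokens

Corollary 6 follows by evaluating $\Phi$ with the method of types, which we do in Appendix B.

As an illustration, take $R=5$ and $k=3$, close to the parameters that [BSP19] use for *DeepSpeech*. Their decoder has $s=t=f(5,3)\approx0.2985$. Numerical evaluation of Corollary 6 gives an optimal frontier running from $(s,t)\approx(0.2985,\,0.295)$ to $(0.450,\,0.249)$. So their score exponent can be lowered only slightly for free. Matching a decoder that knows the distribution raises the sampler exponent by about half.

## 7 Summary and Conclusions

We have determined the black-box cost of Highest Score Parse, up to polylogarithmic factors, for every profile and every price $c\le1$. At equal prices, the decoder of Bausch, Subramanian and Piddock, run alongside Grover search, is optimal up to a constant. When scoring is dearer, repeated hypotheses carry a cost that a classical cache would remove. Listing the likely strings inside a coherent subsample is a nearly optimal way to pay it.

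These are query bounds, and we have not optimised gates or memory. The lower bounds do not apply to decoders that inspect the grammar or the token tables. The term $\gamma_r$ in the lower bound relies on the sampler's workspace, so the trade-off for samplers without workspace remains open for $c<1$.

## A Proof of Lemma 10

We write $\approx$ for equality up to $O(d^{-1/2})$ in operator norm. The following facts are used repeatedly.

- Every $\Pi_l$ commutes with the operators $\mathcal N$ and $\mathsf E$, and $\Pi_lC_l=C_l$.
- For $l\ne i$, the operators $\Pi_l$, $C_l$ and $C_l^\dagger$ commute with $\mathcal N_i$, $\mathsf E_i$ and $\mathsf Y_i$.
- Conjugation by $\Sigma_i$ exchanges the indices $i$ and $r$.

We first show that, for $l\in\{i,r\}$,
$$\mathcal N_lC_l\approx\kappa_i\,C_l\mathcal N_l,\qquad\mathsf Z_iC_i\approx0. \tag{7}$$
Fix $\omega$, and let $h'$ be the noisy copy of $h_l$. Applied to a function $\chi$, the difference between the two sides of the first relation is
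$$|y_l\rangle\otimes\mathbb E_{h'}\big[(h'-\kappa_ih_l)\otimes\chi(h')\big].$$
The coordinates of $h'-\kappa_ih_l$ are independent, with mean zero and variance at most $1/d$. By Bessel's inequality, this vector has squared norm at most $d^{-1}\mathbb E_{h'}\|\chi(h')\|^2$. Averaging over $\omega$ proves the first relation. The same argument with correlation zero gives $\mathsf E_iC_i\approx0$, and hence the second.

**(a)** We have $\Pi_rK_i^\dagger=\Sigma_i\mathcal N_r\Pi_i(\mathcal N_i-\mathsf Z_i)$. By (6) and (4),
$$\|\Pi_rK_i^\dagger\psi\|\le\|\mathcal N_i(I-\mathsf E_i)\Pi_i\psi\|+\|\Pi_i\mathsf Y_i\mathsf E_i\psi\|\le\kappa_i\|\Pi_i\psi\|+\sqrt{2/M}.$$

**(b)** The only term of $V$ that fails to commute with $\mathsf Z_i$ is $\sqrt{p_i}\,C_i$. By (7) and its adjoint,
$$\mathsf Z_i[\mathsf Z_i,V]=-\sqrt{p_i}\,\mathsf Z_iC_i(I-\mathsf Z_i)\approx0,\qquad[\mathsf Z_i,V^\dagger]\approx-\sqrt{p_i}\,\mathsf Z_iC_i^\dagger\Pi_i. \tag{8}$$
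Write $\mathsf Z_iU=\mathsf Z_iU\mathsf Z_i+\mathsf Z_i[\mathsf Z_i,U]$. Then (3), (8) and $\|V\|=\sqrt2$ give the claim.

**(c)** Put $G=(\mathcal N_i-\mathsf Z_i)\mathcal N_r$, so that $K_i=G\Sigma_i$. Only the terms of $V$ with index $i$ or $r$ fail to commute with $K_i$. Hence
$$[K_i,V]=\big(\sqrt{p_i}\,C_iG-\sqrt{p_r}\,GC_i\big)\Sigma_i+\big(\sqrt{p_r}\,C_rG-\sqrt{p_i}\,GC_r\big)\Sigma_i.$$
The second bracket is $\approx0$ by (7), because $\kappa_i\sqrt{p_i}=\sqrt{p_r}$. In the first bracket, $GC_i\approx\mathcal N_i\mathcal N_rC_i$, whose range lies in that of $\Pi_i$. Thus
$$[K_i,V]\approx\Pi_iO_1,\qquad\|O_1\|\le2\sqrt{p_i}. \tag{9}$$

Similarly,
$$[K_i,V^\dagger]=\big(\sqrt{p_i}\,C_i^\dagger G-\sqrt{p_r}\,GC_i^\dagger\big)\Sigma_i+\big(\sqrt{p_r}\,C_r^\dagger G-\sqrt{p_i}\,GC_r^\dagger\big)\Sigma_i.$$
By the adjoint of (7), the first bracket is $\approx\sqrt{p_r}\,\mathsf Z_iC_i^\dagger\mathcal N_r$. The second bracket is unchanged by multiplication on the right by $\Pi_r$, and $\Pi_r\Sigma_i=\Sigma_i\Pi_i$. Thus
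$$[K_i,V^\dagger]\approx O_2\Pi_i+\mathsf Z_iO_3,\qquad\|O_2\|\le2\sqrt{p_i},\quad\|O_3\|\le\sqrt{p_r}. \tag{10}$$

Insert (9) and (10) into (3), and use $V^\dagger U=-V^\dagger$. This gives
$$|\langle U\psi,[K_i,U]\phi\rangle|\le2\sqrt{2p_i}\,\big(\|\Pi_iU\psi\|+\|\Pi_i\phi\|\big)+\sqrt{p_r}\,\|\mathsf Z_iV^\dagger\psi\|+O(d^{-1/2}).$$
Finally, (8) gives
$$\|\mathsf Z_iV^\dagger\psi\|\le\sqrt2\,\|\mathsf Z_i\psi\|+\sqrt{p_i}\,\|\Pi_i\psi\|+O(d^{-1/2}),$$
and the claim follows. ∎

## B Proof of Corollary 6

Put $\zeta=s-t$ and $c=R^{-n\zeta}$. The required decoder exists exactly when $\mathrm{OPT}\le R^{nt+o(n)}$. By Theorem 1, this is equivalent to $\Phi\le R^{nt+o(n)}$.

Each of $\sqrt r$, $c/\sqrt{p_r}$ and $\gamma_r$ is at most $p_r^{-1/2}\le\sqrt M$. Therefore
$$\Phi=\Theta\Big(\sum_rp_r\sqrt r+c\sum_r\sqrt{p_r}+\sum_rp_r\gamma_r\Big).$$
Arıkan's inequality [Ari96] states that the first sum is within a factor $\sqrt{1+\ln N}$ of $(\sum_rp_r^{2/3})^{3/2}=R^{\frac32n\Lambda(2/3)}$. The second term equals $cR^{n\Lambda(1/2)}$. These give the first two conditions of the corollary.

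For the third sum, divide the ranks $1,\dots,r$ into classes of equal probability. There are $m\le(n+1)^R$ classes. Let class $a$ have size $n_a$ and probability $u_a$, and put
$$b=\max_a\min\Big\{\Big(\frac{n_au_a}{p_r}\Big)^{1/2},\ c\Big(\frac{n_a}{u_ap_r}\Big)^{1/4}\Big\}.$$
Any split $j$ leaves at least half of a given class on one side, so $\gamma_r\ge b/2$. Splitting at probability $c^2/b$ gives $\gamma_r\le2\sqrt m\,b$.

For a distribution $\nu$ on tokens, let
$$\eta=-\sum_i\nu_i\log_R\nu_i,\qquad\xi=-\sum_i\nu_i\log_Rq_i,$$
and define $\eta',\xi'$ in the same way for $\nu'$. There are $R^{n\eta+o(n)}$ strings of type $\nu$, each of probability $R^{-n\xi}$. For a rank $r$ in the later half of its class, at least half of that class lies among $1,\dots,r$, so ties cost only constant factors. Consequently $\frac1n\log_R\sum_rp_r\gamma_r$ converges to
$$\max_{\nu,\nu':\ \xi'\le\xi}\Big[\eta-\xi+\min\Big\{\frac{\xi+\eta'-\xi'}2,\ \frac{\xi+\eta'+\xi'}4-\zeta\Big\}\Big]. \tag{11}$$
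To justify the limit, note that pairs with $\xi'<\xi$ can be approximated by feasible pairs of types. If $\xi'=\xi$, we may replace both distributions by the one of larger entropy, and approximate them by a common type.

Write the minimum in (11) as a minimum over convex combinations with weights $1-\lambda$ and $\lambda$. The objective becomes $\Psi_\lambda-\lambda\zeta$, where
$$\Psi_\lambda=\eta-\frac{2+\lambda}4\,\xi+\frac{2-\lambda}4\,\eta'-\frac{2-3\lambda}4\,\xi'.$$
It is affine in $\lambda$, and concave in $(\nu,\nu')$ on a compact convex set. By the minimax theorem, (11) equals $\min_\lambda(\max\Psi_\lambda-\lambda\zeta)$.

The Gibbs variational principle gives $\max_\nu(\eta-u\xi)=\Lambda(u)$. The maximiser is $\nu\propto q^u$, and its value of $\xi$ decreases strictly with $u$. The unconstrained maximisers of $\Psi_\lambda$ thus have $u=\frac{2+\lambda}4$ and $u'=\frac{2-3\lambda}{2-\lambda}$. They satisfy $\xi'\le\xi$ exactly when $u'\ge u$, that is, when $\lambda\le6-4\sqrt2$.

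For larger $\lambda$, concavity places the maximum on $\xi'=\xi$. There we may take $\nu'=\nu$, and $\Psi_\lambda$ becomes $\frac{6-\lambda}4\eta-\frac{4-2\lambda}4\xi$. In both cases $\max\Psi_\lambda=g(\lambda)$.

Hence (11) is at most $t$ exactly when $g(\lambda)-\lambda(s-t)\le t$ for some $\lambda\in[0,1]$. This is the third condition. ∎
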